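# On the number of frequencies needed to stabilize nonlinear systems with drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth control-affine systems near a zero of the drift, under sampled trigonometric feedback whose coefficients depend continuously on the state. Suppose that the linearization has at most $k$ uncontrollable modes and that the brackets $[f_i,f_j]$ and $[f_i,[f_j,f_0]]$ satisfy a second-order controllability condition. The design of Zuyev and Grushkovskaya spends one frequency on each bracket. We prove that $\lfloor(\sqrt{8k+1}-1)/2\rfloor$ frequencies suffice for local stabilization with exponential convergence. If, as for a rigid body, brackets of length two add no directions at the equilibrium, then $\lfloor(\sqrt{4k+1}-1)/2\rfloor$ suffice. Both numbers are exact in the worst case for every $k$. The main tool is a sharp rank bound for regular zeros of quadratic maps. We also give a small-time locally controllable system, with a bracket $[f_1,[f_1,f_2]]$ in its rank condition, that no sampled feedback with finitely many frequencies can stabilize.

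## 1. INTRODUCTION

Oscillating inputs are a standard means of stabilizing underactuated systems whose linearization is not controllable. Consider a system with smooth vector fields,
$$
\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad x\in\mathbb R^n,\quad f_0(0)=0. \tag{1}
$$
Continuous time-invariant stabilizers are often excluded by topological obstructions [2, 3], whereas periodic ones exist under broad controllability assumptions [4]. The existence theorems do not say how complicated the dependence on time has to be.

Zuyev and Grushkovskaya [1] proposed explicit sampled controls of the form
$$
u(t,x)=a_0(x)+\sum_{j=1}^N\Big(a_{2j-1}(x)\cos\tfrac{2\pi\kappa_jt}{\varepsilon}+a_{2j}(x)\sin\tfrac{2\pi\kappa_jt}{\varepsilon}\Big), \tag{2}
$$
with continuous $a_j$ and distinct positive integers $\kappa_j$. They assume that
$$
\operatorname{span}\big\{f_i,\ [f_{i_1},f_{i_2}],\ [f_{j_1},[f_{j_2},f_{j_3}]],\ [f_l,f_0],\ [f_{l_1},[f_{l_2},f_0]]\big\}=\mathbb R^n, \tag{3}
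$$
where the indices run over sets $S_1,S_2,S_3,S_{10},S_{20}$, respectively. Each bracket receives its own frequencies, as in the driftless designs [5, 6]. Thus $N\ge k$, where $k$ is the number of uncontrollable modes of the linearization. The choice of frequencies for open-loop steering is studied in [7, 8], but we know of no published result that determines how many a stabilizer needs.

We determine this number in the worst case. The class of [1] with $S_3=\emptyset$ is contained in the class defined by condition (H1) below. For (H1) the answer is $\lfloor(\sqrt{8k+1}-1)/2\rfloor$. It drops to $\lfloor(\sqrt{4k+1}-1)/2\rfloor$ when all unactuated directions come from the brackets $[f_i,[f_j,f_0]]$, as in condition (H2). If $S_3\ne\emptyset$, no finite number suffices in general. All statements are local and concern sampled solutions, as in [1].

Our design uses averaging along $[f_i,[f_j,f_0]]$, familiar from vibrational control [9]. It also uses regular zeros of quadratic maps, in the spirit of [11, Ch. 20] and of Coron's return method [4]. The new ingredient is a sharp bound on the rank of such zeros. Section 2 presents this bound and the controllers, Section 3 gives the extremal systems, and the Appendix proves the rank bound.

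### 1.1 Notations, definitions, and auxiliary results

**Definition 1.** Let $t_j=j\varepsilon$. A *$\pi_\varepsilon$-solution* is a solution of (1) with the input $u(t,x(t_j))$ on each $[t_j,t_{j+1})$. A feedback *stabilizes* (1) if the origin is Lyapunov stable and locally attractive for its $\pi_\varepsilon$-solutions.

We write $[f,g]=Dg\,f-Df\,g$, and $f_v=\sum_{i=1}^mv_if_i$ for $v\in\mathbb R^m$. Put $A=Df_0(0)$, $Bv=f_v(0)$, and
$$
K=\operatorname{Im}(B,AB,\dots,A^{n-1}B).
$$
The number of uncontrollable modes is $n-\dim K$. Let $W$ be the smallest $A$-invariant subspace containing $K$ and all $[f_i,f_j](0)$ with $i,j\ge1$.

**Definition 2.** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $L$ be a real vector space of Hermitian $m\times m$ matrices over $\mathbb F$. We call $L$ *indefinite* if it contains no nonzero semidefinite matrix. A matrix $V\in\mathbb F^{m\times r}$ is a *regular zero* of $L$ if
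$$
\operatorname{tr}(V^*HV)=0\quad\text{and}\quad HV\neq0\qquad\text{for all }H\in L\setminus\{0\}.
$$

Equivalently, the quadratic map $V\mapsto(H\mapsto\operatorname{tr}V^*HV)$ vanishes at $V$ and has surjective differential there. By the implicit function theorem, the existence of a regular zero survives small perturbations of the map.

The lower bounds use two standard topological facts.

**Lemma 1.** *If $0$ is an asymptotically stable fixed point of a continuous map $\Psi$, then $x-\Psi(x)$ has degree $1$ on small balls centered at $0$.*

*Proof.* A small closed ball is attracted uniformly. Hence it contains no other periodic point, and $\Psi^p$ maps it into its interior for large $p$. So the fixed point index of $\Psi^p$ at $0$ is $1$. For prime $p$, the indices of $\Psi$ and $\Psi^p$ at a fixed point isolated for both maps are congruent modulo $p$ [17]. Let $p\to\infty$. ∎

**Lemma 2.** *Let $\Phi$ be a continuous map from a closed ball $\mathcal B\subset\mathbb R^n$ to $\mathbb R^n$, nonzero on $\partial\mathcal B$ and of degree $\pm1$. Let $E$ be a vector bundle of real rank $\dim M$ over a closed manifold $M$. Assume its Euler number is nonzero, either modulo 2 or, in the oriented case, as an integer. Let $h:M\to\mathbb R^n$ and $\sigma(x,\xi)\in E_\xi$ be continuous. Then for small $\mu>0$ there is $(x,\xi)\in\mathcal B\times M$ with*
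$$
\Phi(x)=\mu h(\xi),\qquad\sigma(x,\xi)=0 .
$$

*Proof.* Fix a section $\sigma_0$ of $E$ with nondegenerate zeros. The section $(\Phi-\mu h,\sigma)$ is linearly homotopic to $(\Phi(x),\sigma_0(\xi))$, with no zeros on $\partial\mathcal B\times M$. The algebraic number of zeros of the latter is $\deg\Phi$ times the Euler number. ∎

## 2. Main results

We use the following conditions.

**(H1)** No nonzero covector $\lambda$ vanishing on $W$ satisfies $\lambda[f_v,[f_v,f_0]](0)\ge0$ for all $v\in\mathbb R^m$.

**(H2)** $[f_i,f_j](0)\in\operatorname{Im}B$ for all $0\le i,j\le m$.

Indefiniteness conditions such as (H1) are known in controllability theory; see, e.g., [10]. Condition (H2) means that $W=K=\operatorname{Im}B$. It holds for constant control fields and a quadratic drift, as in Euler's equations.

Given $f_0(0)=0$, assumptions (A1) and (A2) of [1] require that certain brackets $[f_0,[f_0,f_i]]$ and $[f_0,[f_i,f_j]]$ vanish at the origin, and that
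$$
[f_{l_1},[f_{l_1},f_0]](0)+[f_{l_2},[f_{l_2},f_0]](0)=0,\qquad(l_1,l_2)\in S_{20}. \tag{4}
$$

*Conditions (3) and (4) with $S_3=\emptyset$ imply (H1).* Indeed, let $\lambda$ vanish on $W$. By the Jacobi identity, the matrix with entries $\lambda[f_i,[f_j,f_0]](0)$ is symmetric. If it is semidefinite, (4) forces its entries $(l_1,l_1)$ and $(l_2,l_2)$ to vanish, and hence also the entry $(l_1,l_2)$. Then $\lambda$ annihilates every vector in (3) at the origin.

### 2.1 Regular zeros of small rank

Put $\beta=\dim_{\mathbb R}\mathbb F$ and $\varphi(\ell)=(\beta\ell^2+2\ell)/4$.

**Proposition 1.** *Every indefinite space $L$ with $\dim L<\varphi(r+1)$ has a regular zero with $r$ columns. Explicitly, the condition is*
$$
\dim L<\tfrac{(r+1)(r+3)}4\quad(\mathbb F=\mathbb R),\qquad \dim L<\tfrac{(r+1)(r+2)}2\quad(\mathbb F=\mathbb C).
$$

The proof is in the Appendix.

**Remark 1.** The closest results are the rank bounds of Barvinok and Pataki [12, 13]; see also [14]. For $\mathbb F=\mathbb R$ and $d=\dim L$, they give a nontrivial zero with about $\sqrt{2d}$ columns. That zero need not be regular, i.e., $VV^\top$ need not be nondegenerate in the sense of [15]. Proposition 1 gives about $2\sqrt d$ columns, and the loss is unavoidable:

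- For $r=2p-1$, take the $\varphi(r+1)$-dimensional space of real forms $\operatorname{Re}(y^\top Cy)$ on $\mathbb C^p$, with $C$ complex symmetric. A zero is a matrix $V\in\mathbb C^{p\times r}$ with $VV^\top=0$. Its rank is less than $p$, so some nonzero $C=cc^\top$ annihilates it.
- For $\mathbb F=\mathbb C$, take the $\varphi(r+1)$-dimensional space of purely imaginary Hermitian matrices of size $r+2$. At a zero with $r$ columns, $VV^*$ is real and has corank at least two, so the zero is not regular.

### 2.2 Stabilization of system (1) under condition (H1)

Assume (H1) and $n-\dim K\le k$. We treat two cases together:

- **(a)** $(N+1)(N+2)>2k$;
- **(b)** (H2) holds and $(N+1)(N+2)>k$.

*Coordinates.* Choose subspaces with
$$
Y_1\oplus\dots\oplus Y_p=\operatorname{Im}(B,\dots,A^{p-1}B),\qquad W=K\oplus Z_1,\qquad\mathbb R^n=W\oplus Z_2 .
$$
Denote the components of $x$ by $y_p,z_1,z_2$, and the projections onto $Z_1,Z_2$ by $P_1,P_2$. Define
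$$
\Lambda(b,c)=P_1[f_b,f_c](0),\qquad\Sigma(b)=P_2[f_b,[f_b,f_0]](0).
$$
Let $G$ be the span of the values of $\Lambda$, and let $U=G\oplus Z_2$. Then $\dim U\le k$.

Let $A_0:K\to K$ act on $Y_p$ as the $Y_{p+1}$-component of $A$. It is nilpotent and maps $Y_p$ onto $Y_{p+1}$, so $(A_0,B)$ is controllable. Put $\bar A=\operatorname{diag}(P_1A|_{Z_1},P_2A|_{Z_2})$. By the definition of $W$, the matrix $\bar A$ is controllable with inputs in $U$.

The bilinear map $(u,v)\mapsto P_2Df_u(0)Bv$ is symmetric, since $[f_v,f_u](0)\in W$, and it vanishes when $Bv=0$. It therefore equals $T(Bu,Bv)$ for a symmetric bilinear map $T:\mathbb R^n\times\mathbb R^n\to Z_2$. The change of variables $x\mapsto x-\frac12T(x,x)$ preserves $A$, $B$ and the values of all brackets at $0$. After this change,
$$
P_2Df_u(0)Y_1=0,\qquad \Sigma(b)=P_2\big(D^2f_0(0)(Bb,Bb)-2Df_b(0)ABb\big). \tag{5}
$$
The second formula follows by expanding the bracket: the remaining term $A\,Df_b(0)Bb$ lies in $W$.

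*Scaling.* Set
$$
t=\varepsilon s,\quad u=\varepsilon^{-1/2}w,\quad y_p=\varepsilon^{p-1/2}\eta_p,\quad z_1=\zeta_1,\quad z_2=\varepsilon\zeta_2,
$$
and $\rho=\|\eta\|+\|w\|+\|\zeta\|^{1/2}$. Give $y,u$ weight one and $z$ weight two. Expand the $y$-equation to weight one and the $z$-equation to weight two. In the new variables the remainders are at most $C_\varepsilon\rho^2$ and $C_\varepsilon\rho^3$. Using (5), we obtain for $\rho$ below some $\rho_\varepsilon>0$
$$
\eta'=A_0\eta+Bw+O(\varepsilon\rho),\qquad
\zeta'=\varepsilon\big(\bar A\zeta+g(\eta,w)\big)+O(\varepsilon^2\rho^2), \tag{6}
$$
where
$$
g(\eta,w)=P_1Df_w(0)\eta_1+P_2\big(\tfrac12D^2f_0(0)(\eta_1,\eta_1)+Df_w(0)\eta_2\big).
$$
Here and below, $C$ and the constants in $O(\cdot)$ do not depend on $\varepsilon\in(0,1]$.

*The averaged map.* Let $V$ denote the collection of coefficients of
$$
v(s)=b_0+\sum_{j=1}^N(b_j\cos2\pi\kappa_js+c_j\sin2\pi\kappa_js),
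$$
with $b_0=0$ in case (a). The equation $\eta'=A_0\eta+Bv'$ has a 1-periodic solution $\eta^V$, linear in $V$, with $\eta^V_1=Bv$. In case (a) it is obtained by taking successive primitives with zero mean. In case (b), $K=Y_1$.

We have $(\eta_2^V)'\equiv ABv$ modulo $Y_1$. Integration by parts and (5) give
$$
\begin{aligned}
Q(V)&:=\int_0^1g(\eta^V,v')\,ds=\frac12\int_0^1\big(\Lambda(v,v')+\Sigma(v)\big)ds\\
&=\tfrac12\Sigma(b_0)+\sum_{j=1}^N\Big(\pi\kappa_j\Lambda(b_j,c_j)+\tfrac14\Sigma(b_j)+\tfrac14\Sigma(c_j)\Big)\in U .
\end{aligned}
$$

We claim that, for suitable $\kappa_j$, the map $Q$ has a zero at which its differential is onto $U$.

In case (b), $U=Z_2$, and by (H1) the form $\lambda\Sigma$ takes both signs for every nonzero $\lambda\in U^*$. Apply Proposition 1 with $\mathbb F=\mathbb R$ and $r=2N+1$, noting that $\varphi(2N+2)=(N+1)(N+2)$, and rescale the columns. Any distinct $\kappa_j$ will do.

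In case (a), associate with $\lambda\in U^*$ the Hermitian form
$$
b+\mathrm ic\mapsto\lambda\big(\Lambda(b,c)+\Sigma(b)+\Sigma(c)\big)
$$
on $\mathbb C^m$. If it is semidefinite, taking $c=0$ and using (H1) gives $\lambda|_{Z_2}=0$. What remains is odd in $c$, so $\lambda|_G=0$ as well. Proposition 1 with $\mathbb F=\mathbb C$ and $r=N$ now gives a regular zero of
$$
\sum_j\big(\Lambda(b_j,c_j)+\Sigma(b_j)+\Sigma(c_j)\big).
$$
Take $\kappa_j=\kappa+j$. After its two components are multiplied by $1/(\pi\kappa)$ and $4$, the map $Q$ converges to this map as $\kappa\to\infty$. So the claim holds for a large integer $\kappa$, which we fix.

*The feedback.* Let $\gamma>0$. By pole placement, choose a linear map $F:Z_1\oplus Z_2\to U$ and a Euclidean norm such that
$$
\langle\zeta,(\bar A+F)\zeta\rangle\le-(2\gamma+1)\|\zeta\|^2 .
$$
Put $J=\int_0^1e^{sA_0}ds$. Since $J$ is invertible and $(e^{A_0}-I,\,JB)=J(A_0,B)$, the Hautus test shows that $(e^{A_0},JB)$ is controllable. Choose $R$ and a Euclidean norm on $K$ with $\|e^{A_0}+JBR\|\le\frac12$.

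By the claim, $Q$ has a smooth right inverse $\chi$ near $0\in U$. For a large constant $\alpha$, set
$$
V(\zeta)=\sqrt{\alpha\|\zeta\|}\;\chi\Big(\frac{F\zeta}{\alpha\|\zeta\|}\Big),\qquad V(0)=0 .
$$
Then $Q(V(\zeta))=F\zeta$. The map $V(\cdot)$ is smooth away from $0$ and homogeneous of degree $\frac12$, hence globally $\frac12$-Hölder. The control is
$$
w=v'(s)+Re,\qquad e=\eta-\eta^{V(\zeta)}(0), \tag{7}
$$
where $v$ has the coefficients $V(\zeta)$. In the original variables it has the form (2), with $\frac12$-Hölder coefficients vanishing at the origin.

**Proposition 2.** *Let system (1) satisfy (H1) and have at most $k$ uncontrollable modes, and let (a) or (b) hold. For every $\gamma>0$ and every sufficiently small $\varepsilon>0$, there are $\delta,C_\varepsilon>0$ such that the $\pi_\varepsilon$-solutions under the $N$-frequency feedback (7) satisfy*
$$
\|x(t)\|\le C_\varepsilon\|x(0)\|^{1/2}e^{-\gamma t},\qquad t\ge0,\quad\|x(0)\|<\delta .
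$$

*Proof.* Let $e,\zeta$ and $e^+,\zeta^+$ be the values at two consecutive sampling times, and put $\rho_0=\|e\|+\|\zeta\|^{1/2}$. If $\rho_0$ is small compared with $\rho_\varepsilon$, Gronwall's inequality gives $\rho\le C\rho_0$ over the period, so (6) applies.

The difference $d=\eta-\eta^{V(\zeta)}$ satisfies $d'=A_0d+BRe+O(\varepsilon\rho_0)$ and $d(0)=e$. Therefore
$$
\|d(s)\|\le C(\|e\|+\varepsilon\rho_0),\qquad\|d(1)\|\le\tfrac12\|e\|+C\varepsilon\rho_0 .
$$
The variation of $\zeta(s)$ over the period is $O(\varepsilon\rho_0^2)$. Integrating (6) and using the Hölder continuity of $V(\cdot)$, we get
$$
\zeta^+=\zeta+\varepsilon(\bar A+F)\zeta+O(\varepsilon\|e\|\rho_0+\varepsilon^2\rho_0^2),\qquad
\|e^+\|\le\tfrac12\|e\|+C\sqrt\varepsilon\,\rho_0 .
$$
Let $\mathcal V=\|\zeta\|+\sqrt\varepsilon\,\|e\|^2$. Since $\varepsilon\|e\|\rho_0\le\varepsilon^{3/4}\|e\|^2+\varepsilon^{5/4}\rho_0^2$, for small $\varepsilon$ we have
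$$
\mathcal V^+\le\big(1-(2\gamma+1)\varepsilon+C\varepsilon^{5/4}\big)\|\zeta\|+\big(\tfrac12+C\varepsilon^{1/4}\big)\sqrt\varepsilon\,\|e\|^2\le(1-2\gamma\varepsilon)\mathcal V .
$$
Small sublevel sets of $\mathcal V$ are thus invariant at the sampling times, and $\mathcal V(t_j)\le e^{-2\gamma t_j}\mathcal V(0)$. Finally, $\mathcal V(0)\le C_\varepsilon\|x(0)\|$, and $\|x(t)\|\le C_\varepsilon\mathcal V(t_j)^{1/2}$ on $[t_j,t_{j+1}]$. ∎

The radius $\delta$ may depend on $\varepsilon$, whereas the propositions of [1] are stated with a common $\delta$. The lower bounds below hold for each $\varepsilon$ separately, so they apply to both formulations.

### 2.3 Optimality of the number of frequencies

For the lower bounds we allow the more general controls
$$
u(t,x)=\sum_{j=0}^{2N}a_j(x)\theta_j(t), \tag{8}
$$
where the scalar waveforms $\theta_j$ are bounded, measurable and $\varepsilon$-periodic.

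**Proposition 3.** *For every $N\ge0$, there are systems of the following two kinds that no feedback (8) with continuous coefficients stabilizes, whatever the period and the waveforms:*

1. *a system with $(N+1)(N+2)$ uncontrollable modes that satisfies (H1), (H2) and all hypotheses of [1, Proposition 2];*
2. *a system with $(N+1)(N+2)/2$ uncontrollable modes that satisfies (H1).*

*Consequently, the least number of frequencies in (2) that suffices for every system with at most $k$ uncontrollable modes is*
$$
\Big\lfloor\frac{\sqrt{4k+1}-1}2\Big\rfloor\ \text{ under (H1) and (H2)},\qquad
\Big\lfloor\frac{\sqrt{8k+1}-1}2\Big\rfloor\ \text{ under (H1)}.
$$

The systems are constructed in Sections 3.2 and 3.3. The last assertion follows from them and Proposition 2, because the displayed numbers are the least $N$ satisfying (b) and (a), respectively.

## 3. EXAMPLES

### 3.1 A rigid body with two torques

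Euler's equations
$$
\dot x_1=\alpha_1x_2x_3+u_1,\quad\dot x_2=\alpha_2x_1x_3+u_2,\quad\dot x_3=\alpha_3x_1x_2,\qquad\alpha_3\ne0,
$$
satisfy (H1) and (H2) with $k=1$ and $\Sigma(b)=2\alpha_3b_1b_2$. Proposition 2 applies with $N=0$. Hence exponential convergence of sampled solutions, for which [1] uses one frequency, needs no oscillation. In the same class, one frequency serves up to five uncontrollable modes, and nine serve up to 109.

### 3.2 An extremal system with quadratic drift

Let $p=N+1$. The complex symmetric $p\times p$ matrices form a real space of dimension $k=p(p+1)$, spanned by the matrices $gg^\top$ with $g\in\mathbb C^p$. Choose a real basis $g_1g_1^\top,\dots,g_kg_k^\top$, and put $\Gamma=(g_1,\dots,g_k)$. Consider the real system
$$
\dot y=u,\qquad\dot Z=(\Gamma y)(\Gamma y)^\top,\qquad y,u\in\mathbb C^k,\quad Z=Z^\top\in\mathbb C^{p\times p}. \tag{9}
$$
Let $f_{2l-1},f_{2l}$ correspond to $\operatorname{Re}u_l,\operatorname{Im}u_l$. These fields are constant, $A=0$, and $[f_0,[f_0,f_i]]\equiv0$. In the $Z$-component,
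$$
[f_{2l-1},[f_{2l-1},f_0]]=-[f_{2l},[f_{2l},f_0]]=2g_lg_l^\top,\qquad[f_{2l-1},[f_{2l},f_0]]=2\mathrm ig_lg_l^\top .
$$
So (3) holds with constant vectors, with $S_1=\{1,\dots,2k\}$, $S_{20}=\{(2l-1,2l):l\le k\}$, and the other sets empty. Conditions (A1), (A2), (H1) and (H2) hold, and there are $k$ uncontrollable modes.

*Proof of Proposition 3, part 1.* Suppose that (8) stabilizes (9), and let $\Psi:x(0)\mapsto x(\varepsilon)$ be the period map, which is continuous. After a linear change of the waveforms, $\theta_1,\dots,\theta_{2N}$ have zero mean. The mean of $\theta_0$ is then nonzero, since otherwise $\Psi$ would preserve $y$. Thus the increment $\Delta y(x)$ over a period vanishes exactly when $a_0(x)=0$.

Put $\Theta_j(t)=\int_0^t\theta_j$. Let $\mathcal G$ be the Gram matrix of $1,\Theta_1,\dots,\Theta_{2N}$ in $L^2(0,\varepsilon)$, and define
$$
V(x)=\Gamma\,\big(y,a_1(x),\dots,a_{2N}(x)\big)\,\mathcal G^{1/2}\in\mathbb C^{p\times(2p-1)} .
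$$
Whenever $a_0(x)=0$, the increment of $Z$ is $VV^\top$. The maps $\Psi(x)-x$ and $\Phi(x)=(\Delta y,VV^\top)$ therefore have the same first component and coincide wherever it vanishes. The linear homotopy between them has no zeros on a small sphere. By Lemma 1, $\deg\Phi=\pm1$.

Let $M=\mathbb{RP}^{2p-1}$ be the unit sphere of $\mathbb C^p$ modulo sign. Set
$$
h(\xi)=(0,\xi\xi^\top),\qquad\sigma(x,\xi)=\operatorname{Re}\big(\xi^*V(x)\big)\in\mathbb R^{2p-1}.
$$
Since $\sigma$ is odd in $\xi$, it is a section of the sum of $2p-1$ tautological line bundles, whose Euler number is $1$ modulo 2. Lemma 2 gives a point where $VV^\top=\mu\xi\xi^\top$ and the row $\xi^*V$ is purely imaginary. At that point
$$
0<\mu=\xi^*VV^\top\bar\xi=\sum_j(\xi^*V)_j^2\le0,
$$
a contradiction. ∎

For $N=0$, this is a sampled version of the degree obstruction in [3].

### 3.3 An extremal system without condition (H2)

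Take Brockett's generalized integrator with $m=N+2$:
$$
\dot y=u,\qquad\dot Z=yu^\top-uy^\top,\qquad y,u\in\mathbb R^m,\quad Z=-Z^\top .
$$
It has $(N+1)(N+2)/2$ uncontrollable modes. Here $W=\mathbb R^n$, so (H1) holds.

*Proof of Proposition 3, part 2.* Suppose that (8) stabilizes this system, and normalize the waveforms as above. When $a_0=0$, the increment of $Z$ is $a\Omega a^\top$, where
$$
a=(a_1,\dots,a_{2N}),\qquad\Omega_{jl}=\int_0^\varepsilon(\Theta_j\theta_l-\theta_j\Theta_l)\,dt .
$$
By the normal form of real skew matrices, $\Omega=\operatorname{Im}(TT^*)$ for some $T\in\mathbb C^{2N\times N}$. Put $V(x)=a(x)T$. As before, $\Phi=(\Delta y,\operatorname{Im}VV^*)$ has degree $\pm1$.

Let $M\subset\mathbb{CP}^{N+1}$ be the quadric $\xi^\top\xi=0$, represented by unit vectors $\xi$. It has complex dimension $N$. The map $\sigma=V(x)^*\xi$ is a section of the sum of $N$ hyperplane bundles, whose Euler number is $\deg M=2$. Apply Lemma 2 with $h=(0,\operatorname{Im}\xi\xi^*)$. At the resulting point,
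$$
V^*\xi=0,\qquad VV^*-\bar VV^\top=\mu(\xi\xi^*-\bar\xi\xi^\top).
$$
Multiplying by $\xi^*$ on the left and $\xi$ on the right gives $-\|V^\top\xi\|^2=\mu>0$, a contradiction. ∎

### 3.4 A system for which finitely many frequencies are not enough

Section II.C of [1] proposes trigonometric controls under the full condition (3) and leaves the stabilizability conditions open. Consider
$$
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1,\qquad\dot x_4=x_3^2+x_1^2u_2 . \tag{10}
$$
The competition between the last two terms is modeled on Sussmann's example [18] and its analysis by Beauchard and Marbach [20].

**Proposition 4.** *System (10) satisfies (3), (A1) and (A2), and is small-time locally controllable with small controls. No feedback (8) stabilizes it in the sense of Definition 1, for any $N$, period and waveforms, even with discontinuous coefficients.*

*Proof.* We have $[f_1,f_0]=\partial_3$, $[f_2,f_0]=0$ and $[f_1,[f_1,f_2]]=2\partial_4$. Thus (3) holds everywhere with $S_1=\{1,2\}$, $S_{10}=\{1\}$ and $S_3=\{(1,1,2)\}$. Every bracket of length three containing $f_0$ vanishes at $0$, which gives (A1) and (A2).

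Sussmann's theorem [19] gives small-time local controllability under the rank condition if each bracket with an odd number of $f_0$ and an even number of every other field is, at $0$, a combination of shorter brackets. Here such brackets of length one or three vanish at $0$. The longer ones are covered by (3).

Now fix the waveforms. On a sampling interval, $x_2$ and $x_3$ belong to fixed finite-dimensional spaces of Lipschitz functions. Hence there are constants $C_1,C_2>0$, independent of the coefficients, with
$$
\int x_1^2\,dt=\int\dot x_3^2\,dt\le C_1\int x_3^2\,dt,\qquad\|u_2\|_\infty\le C_2\|x_2\|_\infty .
$$
It follows that
$$
x_4(t_{j+1})-x_4(t_j)\ge\big(1-C_1C_2\|x_2\|_\infty\big)\int_{t_j}^{t_{j+1}}x_3^2\,dt .
$$
Along a solution that stays in the ball of radius $1/(C_1C_2)$, the sequence $x_4(t_j)$ is nondecreasing. If $x_4(0)>0$, such a solution cannot tend to the origin. ∎

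## APPENDIX

We prove Proposition 1. All dimensions of spaces of matrices are real. Let $\psi(\ell)$ be the dimension of the space of Hermitian $\ell\times\ell$ matrices minus $\varphi(\ell)$. Thus $\psi(\ell)=\ell^2/4$ for $\mathbb F=\mathbb R$ and $\psi(\ell)=\ell(\ell-1)/2$ for $\mathbb F=\mathbb C$. In both cases $\psi$ is nondecreasing on the nonnegative integers, and $\psi(\ell+2)=\psi(\ell)+\beta\ell+1$.

**Lemma 3.** *Suppose a space $\mathcal E$ of Hermitian $\ell\times\ell$ matrices contains a positive definite matrix but no positive semidefinite matrix of rank $\ell-1$. Then $\dim\mathcal E\le\psi(\ell)$.*

*Proof.* We use induction on $\ell$, the case $\ell=0$ being trivial. After a congruence, $I\in\mathcal E$. Then the smallest eigenvalue of every matrix in $\mathcal E$ is multiple. Let $\mu\ge2$ be its least multiplicity. Choose $X\succeq0$ in $\mathcal E$ with kernel $T\cong\mathbb F^\mu$, and a unit vector $e\in T$.

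For $Y\in\mathcal E$ and small real $s$, the $\mu$ smallest eigenvalues of $X+sY$ coincide, and the others are positive. By first-order perturbation theory, the compression of $Y$ to $T$ is scalar. Hence $Ye\in\mathbb Re\oplus T^\perp$.

If $Ye=0$, the smallest eigenvalue of $X+sY$ is $0$. This matrix is then semidefinite and its form vanishes on $T$, so $YT=0$. Therefore $\mathcal E'=\{Y\in\mathcal E:YT=0\}$ has codimension at most $1+\beta(\ell-\mu)$ in $\mathcal E$.

Viewed on $T^\perp$, the space $\mathcal E'$ contains the positive definite matrix $X$. If it contained $X'\succeq0$ of corank one on $T^\perp$, then $X'-sX\in\mathcal E$ would have exactly one negative eigenvalue for small $s>0$, which is impossible. By induction,
$$
\dim\mathcal E\le\psi(\ell-\mu)+\beta(\ell-\mu)+1=\psi(\ell-\mu+2)\le\psi(\ell).\qquad∎
$$

*Proof of Proposition 1.*

**Step 1: reduction to a block form.** Since $L$ is indefinite, separation shows that $L^\perp$ contains a positive definite matrix $X_m$. Choose successively positive semidefinite matrices $X_{m-1},X_{m-2},\dots,X_\ell\in L^\perp$, with nested ranges and $\operatorname{rank}X_j=j$, until this is no longer possible. The value $\ell=0$ is allowed.

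Congruences preserve the existence of regular zeros. So we may assume that the range of $X_j$ is spanned by the first $j$ coordinate vectors, and that $X_\ell=\operatorname{diag}(I_\ell,0)$.

Call the first $\ell$ coordinates block $0$, and regard the others as blocks $1,\dots,m-\ell$ of size one. Order the pairs $(i,j)$, $j\le i$, lexicographically. Let $L_{ij}$ be the space of $(i,j)$-blocks of those $H\in L$ whose earlier blocks vanish. Put $d_{ij}=d_{ji}=\dim L_{ij}$, so that $\sum_{j\le i}d_{ij}=\dim L$. These spaces have three properties.

- The matrices in $L_{00}$ are traceless, by orthogonality to $X_\ell$.
- For $i\ge1$ we have $L_{ii}=0$, by orthogonality to $X_{\ell+i}$.
- We have $d_{00}\ge\varphi(\ell)$. Indeed, $L_{00}^\perp$ consists of the elements of $L^\perp$ supported in block $0$, and Lemma 3 applies to it because the chain cannot be continued.

In particular, $\varphi(\ell)<\varphi(r+1)$, so $\ell\le r$.

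Let $D_s$ multiply block $i$ by $s^{3^i}$. The exponents $3^i+3^j$ increase strictly in our order. Hence, as $s\to0$, the space $D_sLD_s$ converges in the Grassmannian to the space $L^0$ of all Hermitian matrices with blocks $H_{ij}\in L_{ij}$, $j\le i$. Since regular zeros survive perturbation, it is enough to find one for $L^0$.

Define
$$
\omega_i=2d_{i0}+\sum_{l\ge1}d_{il},\qquad i\ge1,
$$
and renumber the blocks $i\ge1$ of $L^0$ so that $\omega_1\ge\omega_2\ge\cdots$. Note that $\sum_i\omega_i=2(\dim L-d_{00})$.

**Step 2: choice of the rows.** We choose the block rows of $V$ one at a time, as in the construction of orthogonal representations of graphs in [16]. Let $V_0=(I_\ell\ \ 0)\in\mathbb F^{\ell\times r}$. Equip the space $\mathbb F^r$ of rows with the inner product $\operatorname{Re}(ab^*)$. Given $V_0,\dots,V_{j-1}$, put
$$
C_i=\sum_{0\le l<j}L_{il}V_l\subset\mathbb F^r,\qquad i\ge j .
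$$
We seek a row $V_j\in C_j^\perp$ such that
$$
hV_j\notin C_i\qquad\text{for all }i>j\text{ and all }h\in L_{ij}\setminus\{0\}. \tag{11}
$$

Suppose this succeeds for every $j$. The orthogonality conditions and the tracelessness of $L_{00}$ show that $V$ is a zero of $L^0$. Let $H\in L^0\setminus\{0\}$, and let $i$ be its last nonzero block row. If $i=0$, then $H_{00}V_0\ne0$. If $i\ge1$, row $i$ of $HV$ is $\sum_{l<i}H_{il}V_l$, which is nonzero by (11) and the form of $V_0$. So $V$ is regular.

**Step 3: the choice is always possible.** For each $i>j$, the rows violating (11) form a real algebraic set. If the construction fails at step $j$, one of these sets must therefore contain all of $C_j^\perp$. Fix the corresponding $i$, and put $\nu=d_{ij}$, so that $1\le\nu\le\beta$. Let $\pi$ be the projection modulo $C_i$.

We claim that $\dim\pi(hC_j^\perp)\le\nu-1$ for some nonzero $h\in\mathbb F$. For $\nu=1$, take $h$ spanning $L_{ij}$. For $\nu=2$, the vectors $\pi(v)$ and $\pi(\mathrm iv)$ are linearly dependent for every $v\in C_j^\perp$. If $\pi|_{C_j^\perp}$ has rank at most one, take $h=1$. Otherwise, write $\pi(\mathrm iv)=c(v)\pi(v)$ whenever $\pi(v)\ne0$. Comparing $v$, $v'$ and $v+v'$ for independent $\pi(v),\pi(v')$ shows that $c$ is a real constant. Then $h=\mathrm i-c$ proves the claim.

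Since $\mathbb F^r=C_j\oplus C_j^\perp$, the claim gives
$$
\dim(C_j+h^{-1}C_i)\ge\beta r-\nu+1 .
$$
Put $\tau=\dim(L_{j0}+h^{-1}L_{i0})$, so that $\tau\le\beta\ell$ and $\tau\le d_{i0}+d_{j0}$. Each row $V_l$ with $1\le l<j$ contributes at most $\min(\beta,d_{il}+d_{jl})$ to the dimension above. Hence
$$
\beta(j-1)\ge\beta r-\nu+1-\tau,\qquad\sum_{1\le l<j}(d_{il}+d_{jl})\ge\beta r-\nu+1-\tau .
$$
Both $\omega_i$ and $\omega_j$ also contain the term $d_{ij}=\nu$, so the second inequality yields $\omega_i+\omega_j\ge\beta r+1+\nu+\tau$. By the ordering of the weights,
$$
2(\dim L-d_{00})\ge j\omega_j+\omega_i\ge\tfrac{j+1}2(\omega_i+\omega_j).
$$
Combining these estimates, we obtain
$$
\begin{aligned}
4\beta(\dim L-d_{00})&\ge(\beta r+2\beta+1-\nu-\tau)(\beta r+1+\nu+\tau)\\
&=(\beta r+\beta+1)^2-(\tau+\nu-\beta)^2 .
\end{aligned}
$$
Now $|\tau+\nu-\beta|\le\beta\ell+1$, while $4\beta d_{00}\ge4\beta\varphi(\ell)=(\beta\ell+1)^2-1$. Therefore
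$$
4\beta\dim L\ge(\beta r+\beta+1)^2-1=4\beta\varphi(r+1),
$$
contrary to the hypothesis. ∎
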